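# Semi-parametric estimation of non-separable models: efficiency under a sharp entropy condition

Claude

*Autonomous unpublished manuscript*

**Summary** Consider the model $Y=m_\alpha(X,U)$, where $U$ is uniform and independent of $X$, $m_\alpha$ is increasing in $U$, and $\alpha=(\theta,h)$. Komunjer and Santos (2010) obtain an asymptotically normal estimator of $\theta$ under a strong entropy condition and a bound on the ill-posedness of their criterion. We assume a bounded conditional density, a gradient for $\theta$ with remainder of order $1+\kappa$, and a known entropy bound $H$ for the functions $m_\alpha(\cdot,u)$. Let $\Lambda(\delta)=\delta^\kappa\sqrt{H(\delta)}+\int_{\delta^2}^{\delta}\sqrt{H}$. We prove three results. (a) A two-step estimator is $\sqrt n$ consistent if $\Lambda$ is bounded. (b) If $\Lambda(\delta)\to0$ as $\delta\to0$, it is asymptotically normal with a variance no larger than that of any gradient, and under a tangent space condition it is efficient. (c) For every $H$ and $\kappa$, if either condition on $\Lambda$ fails, there is a model of that entropy in which no estimator has the corresponding property.

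**Keywords:** *Metric entropy*, *Non-separable models*, *Semi-parametric efficiency*.

## 1. INTRODUCTION

Many non-separable structural models owe their identification to independence between latent and exogenous variables (Matzkin, 2003). Komunjer and Santos (2010), henceforth KS, use the same restriction for estimation. They study $Y=m_\alpha(X,U)$, where $U\sim U(0,1)$ is independent of $X$ and $\alpha$ consists of a vector $\theta$ and a function $h\in\mathcal H$. Their main theorem shows that minimizing a Cramér–von Mises distance from independence over a sieve gives a $\sqrt n$ consistent, asymptotically normal estimator of $\theta_0$.

That theorem has three limitations. The entropy of $\mathcal H$ at radius $\delta$ must be $o(\delta^{-2/3})$. The criterion induces a weak norm, so the sieve must have a modulus of ill-posedness below $n^{1/4}$ and yet an approximation error of $o(n^{-1/2})$. Finally, the variance depends on an arbitrary weighting measure and has no optimality property.

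In this paper, we address all three with a different estimator. The key observation is that, given the regressors, the model determines the mean of any function of $Y$ under any $\alpha$. The bias and variance of a statistic $c+n^{-1}\sum_i\varphi_i(Y_i)$ can therefore be computed without estimating a density or a score. We first keep those $\alpha$ whose distance from independence is small in a pilot sample. We then choose the $\varphi_i$ that perform best against all of them.

Let $H$ bound the entropy of $\{m_\alpha(\cdot,u)\}$ at each fixed $u$. In the leading case, the conditional density of $Y$ is bounded and $\theta$ has a gradient with quadratic remainder. Our estimator is then asymptotically normal provided that

$$\int_{\delta^2}^{\delta}\sqrt{H(\eta)}\,d\eta\to0\quad\text{as }\delta\to0. \tag{1.1}$$

It is efficient if the best gradient lies in the tangent space, which we verify in a broad class of regular models. Condition (1.1) permits $H(\delta)=\delta^{-q}$ for every $q<2$, and it is weaker than finiteness of Dudley's integral. It is also the weakest possible condition on $H$. For every $H$ that violates it, we construct a model in which no estimator has a $\sqrt n$ limit law at all parameter values. The hypotheses of KS imply ours, subject to a uniformity and a Hölder proviso stated in Proposition 4.1.

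Minimum distance from independence estimation goes back to Manski (1983) and Brown and Wegkamp (2002). Torgovitsky (2017) applies it to models with instruments. Poirier (2017) attains the efficiency bound for finite dimensional parameters under independence restrictions by using a growing number of moments. Chen and Pouzo (2009) obtain efficiency with unknown functions under finitely many conditional moment restrictions, and Shen (1997) does so by sieve maximum likelihood. Our model imposes a continuum of quantile restrictions, and we place no entropy condition on its densities.

Our second step belongs to the theory of minimax affine estimation (Donoho and Liu, 1991, Juditsky and Nemirovski, 2009). The closest result is that of Hirshberg and Wager (2021). They show that minimax weights can estimate a linear functional of a regression function efficiently, with no smoothness of the Riesz representer, when the regression error lies in an absolutely convex Donsker class. We borrow their comparison with oracle weights. Here, however, the model is non-linear and need not be convex, and the whole conditional law is exploited. Gu et al. (2026) and Gu (2026) give upper and lower bounds for partially linear regression in terms of the errors of a learner. Like theirs, our lower bound concerns the worst class of a given complexity. Extra structure, such as a smooth design, can permit larger classes (Robins et al., 2009, Zhang et al., 2026). To our knowledge, both the efficiency theorem and the threshold (1.1) are new.

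Section 2 defines the estimator, and Section 3 gives the rate of its first step. Section 4 contains the main theorem and its converse. Section 5 verifies the assumptions in an example, and Section 6 concludes. Proofs are in the Appendices.

## 2. DISTANCE FROM INDEPENDENCE ESTIMATION

The model is

$$Y=m_{\alpha_0}(X,U),\qquad U\sim U(0,1),\qquad U\perp X, \tag{2.1}$$

with $Y\in\mathbb R$, $X\in\mathcal X\subseteq\mathbb R^{d_x}$ and $\alpha_0=(\theta_0,h_0)\in\mathcal A\subseteq\mathbb R^{d_\theta}\times\mathcal H$. Write $m_0=m_{\alpha_0}$, and let $F(\cdot|x)$ be the true conditional cdf of $Y$. Fix a known $\kappa\in(0,1]$. Its role is explained in Section 4, and the leading case is $\kappa=1$.

**ASSUMPTION 2.1.** *(a) $\{Y_i,X_i\}_{i=1}^n$ is a random sample from (2.1); (b) $m_\alpha(x,\cdot)$ is strictly increasing for all $\alpha$ and $x$; (c) $F(\cdot|x)$ has a density bounded by a constant $\bar f$.*

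The law of $X$ is unknown and may be discrete, continuous or mixed. The conditional density need not be continuous, and its support may depend on $\alpha_0$.

**ASSUMPTION 2.2.** *There are known functions $G\ge1$ and $H:(0,1]\to[0,\infty)$, with $H$ non-increasing, such that: (a) for every $u$ and $\delta$ there is a set $\mathcal N(u,\delta)$ of at most $e^{H(\delta)}$ functions which, for each $\alpha\in\mathcal A$, contains a $q$ with $|m_\alpha(x,u)-q(x)|\le\delta G(x)$ for all $x$; (b) $E[G^p(X)]<\infty$ for some $p\ge2$ with $p>1+\kappa$.*

Assumption 2.2 concerns one quantile at a time, so it requires no smoothness in $u$. Define

$$J(\delta)\equiv\int_{\delta^2}^\delta\sqrt{H(\eta)}\,d\eta,\qquad \Lambda(\delta)\equiv\delta^\kappa\sqrt{H(\delta)}+J(\delta).$$

When $\kappa=1$ we have $J\le\Lambda\le3J$ on $(0,1/2]$. All tuning is governed by

$$\omega_n\equiv\min\Big\{\frac14,\ \frac1{\log n}+\sup_{\delta\le n^{-1/8}}\Lambda(\delta)\Big\}.$$

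The first $n_1=\lceil n\omega_n\rceil$ observations form the pilot sample. The other $N=n-n_1$ form the main sample.

*First step.* KS measure dependence on orthants $\{X\le x\}$. We use sets generated by the model itself, in the manner of Yatracos (1985). Let $\mathcal U=\{1/n,\dots,(n-1)/n\}$. For each $\delta=2^{-k}\in[1/n,1]$, let $\mathcal S_\delta$ consist of the sets

$$\{x:q(x)-q'(x)>2\delta G(x)\},\qquad q,q'\in\bigcup_{u\in\mathcal U}\mathcal N(u,\delta).$$

Put $\ell(\delta)=H(\delta)+3\log n$ and $n(S)=\sum_{i\le n_1}1\{X_i\in S\}$. With $0/0=0$, our distance from independence is

$$Q_n(\alpha)\equiv\max_{\delta,\ S\in\mathcal S_\delta,\ u\in\mathcal U}\frac{\big[\sum_{i\le n_1}1\{X_i\in S\}\big(1\{Y_i\le m_\alpha(X_i,u)\}-u\big)\big]^2}{\ell(\delta)\,n(S)}. \tag{2.2}$$

We keep the set $\hat{\mathcal A}\equiv\{\alpha\in\mathcal A:Q_n(\alpha)\le1\}$.

**LEMMA 2.1.** *Let Assumptions 2.1(b) and 2.2(a) hold. If the data are a random sample generated by any $\alpha\in\mathcal A$, then $P(\alpha\notin\hat{\mathcal A})\le2n^{-2}$.*

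*Second step.* Fix a coordinate $\theta_j$. Consider a constant $c$ and functions $\varphi_i:\mathbb R\to[-n^{1/8},n^{1/8}]$, one for each $i>n_1$. Let $\bar\varphi_i(\alpha)=\int_0^1\varphi_i(m_\alpha(X_i,u))du$. With sums running over the main sample, define

$$\mathsf B\equiv\sup_{\alpha\in\hat{\mathcal A}}\Big|c+\frac1N\sum_i\bar\varphi_i(\alpha)-\theta_j\Big|,\qquad \mathsf C\equiv\sup_{\alpha\in\hat{\mathcal A}}\frac1N\sum_i\bar\varphi_i(\alpha)^2,$$

$$\mathsf V\equiv\sup_{\alpha\in\hat{\mathcal A}}\frac1N\sum_i\int_0^1\varphi_i^2(m_\alpha(X_i,u))du.$$

Here $\mathsf B$ bounds the bias, $\mathsf V$ bounds the variance, and $\mathsf C$ keeps the summands nearly centred. Choose $(\hat c_j,\{\hat\varphi_{ij}\}_i)$ to minimize, to within $1/n$, the convex criterion

$$\mathsf V+\omega_n^{-1/2}(n\mathsf B^2+\mathsf C). \tag{2.3}$$

Stacking the coordinates, we set

$$\hat\theta\equiv\hat c+\frac1N\sum_i\hat\varphi_i(Y_i),\qquad \hat V\equiv\frac1N\sum_i\hat\varphi_i(Y_i)\hat\varphi_i(Y_i)'. \tag{2.4}$$

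Both are set to zero if $\hat{\mathcal A}$ is empty or (2.3) is identically infinite. Note that $\hat c$ and the functions $\hat\varphi_i$ depend only on the $\sigma$-field $\mathcal F_n$ generated by the pilot sample and $X_1,\dots,X_n$.

## 3. RATE OF CONVERGENCE

We compare $\alpha$ with $\alpha_0$ on the scale of ranks. Let

$$g_\alpha(x,u)\equiv F(m_\alpha(x,u)|x)-u,\qquad \rho(\alpha)\equiv\sup_{u\in(0,1)}E|g_\alpha(X,u)|^{1+\kappa}.$$

**THEOREM 3.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\Lambda$ be bounded. There is a constant $C_0$ such that, with probability at least $1-3n^{-2}$ for all large $n$,*

$$\alpha_0\in\hat{\mathcal A}\qquad\text{and}\qquad\sup_{\alpha\in\hat{\mathcal A}}\rho(\alpha)\le C_0\sqrt{\omega_n/n}.$$

The criterion of KS controls an indefinite integral of $g_\alpha$, and recovering $g_\alpha$ from it is an ill-posed problem. Criterion (2.2) controls $g_\alpha$ directly, so no counterpart of their Assumption 3.2 is needed. If $\kappa=1$ and (1.1) holds, the theorem gives the rate $o(n^{-1/4})$ for $g_\alpha$ in $L^2$.

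## 4. ASYMPTOTIC NORMALITY AND EFFICIENCY

Call $\psi:\mathcal X\times[0,1]\to\mathbb R^{d_\theta}$ a *gradient* if it is Lipschitz in $u$ uniformly in $x$, satisfies $\int_0^1\psi(x,u)du=0$, and for some $C<\infty$,

$$\big\|\theta-\theta_0-E\big[\psi\big(X,U+g_\alpha(X,U)\big)\big]\big\|\le C\rho(\alpha) \tag{4.1}$$

for all $\alpha\in\mathcal A$ with $\rho(\alpha)$ sufficiently small.

**ASSUMPTION 4.1.** *The set $\Psi$ of gradients is not empty.*

The expectation in (4.1) is the mean of $\psi(X,F(Y|X))$ when $Y$ is generated by $\alpha$. Thus (4.1) is a von Mises expansion of $\theta$ with a remainder of order $1+\kappa$. It is required at $\alpha_0$ only. The econometrician need not know any gradient, and gradients need not be continuous in $x$.

The set $\Psi$ is affine. Let $\psi^*$ be the element of least norm in its $L^2$ closure, and let $V^*\equiv E[\psi^*(X,U)\psi^*(X,U)']$. Since (4.1) can be checked coordinate by coordinate, each coordinate of $\psi^*$ is orthogonal to every coordinate of a difference of gradients. Hence $V^*\le E[\psi\psi']$ in the matrix order for all $\psi\in\Psi$.

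Let $\mathcal T$ be the closed linear span of the scores of paths $t\mapsto\alpha_t\in\mathcal A$ that are differentiable in quadratic mean at $\alpha_0$ (see Appendix A). We can now state the main result.

**THEOREM 4.1.** *Let Assumptions 2.1, 2.2 and 4.1 hold.*

*(a) If $\Lambda$ is bounded, then $\sqrt n(\hat\theta-\theta_0)=O_p(1)$.*

*(b) If $\Lambda(\delta)\to0$ as $\delta\to0$, the bounded Lipschitz distance between $N(0,\hat V)$ and the law of $\sqrt n(\hat\theta-\theta_0)$ given $\mathcal F_n$ tends to zero in probability. Moreover, $\hat V_{jj}\le V^*_{jj}+o_p(1)$ for every $j$. Whenever $1/\hat V_{jj}=O_p(1)$, we have $\sqrt n(\hat\theta_j-\theta_{0j})/\hat V_{jj}^{1/2}\xrightarrow{\mathcal L}N(0,1)$.*

*(c) If $\Lambda(\delta)\to0$ and the coordinates of $\psi^*$ belong to $\mathcal T$, then $\psi^*$ is the efficient influence function, $\hat V\xrightarrow{p}V^*$, and*

$$\sqrt n(\hat\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\psi^*(X_i,U_i)+o_p(1)\xrightarrow{\mathcal L}N(0,V^*).$$

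*In particular, $\hat\theta$ is regular and semi-parametrically efficient.*

Parts (a) and (b) do not require a differentiable likelihood, a convex parameter space or an interior $\alpha_0$. In that generality we do not claim that $\hat V$ converges. Section 5 gives primitive conditions for part (c).

To compare with KS we use their notation. Let $D_{\alpha_0}$ be the derivative of their process $W_\alpha$, let $v^\lambda$ be their Riesz representer, and let $\mu(x,u)$ be the density of their weighting measure. The $u$-derivative of their influence function for $\lambda'\theta$ is

$$r^\lambda(x,u)\equiv\int_{\mathcal X}1\{x\le t\}D_{\alpha_0}[v^\lambda](t,u)\mu(t,u)dt.$$

**PROPOSITION 4.1.** *Let the hypotheses of Theorem 4.1 of KS hold, with asymptotic variance $\Sigma$. Suppose that: (i) in their Assumption 3.2, the approximation rate is uniform over $\mathcal H$ and the comparisons between $\|\cdot\|_w$ and $\|\cdot\|_s$ apply to differences of parameters; (ii) each $r^\lambda$ is Hölder of order $1/3$ in $u$, uniformly in $x$. Then Assumptions 2.1, 2.2 and 4.1 hold with $\kappa=1/3$, $\Lambda(\delta)\to0$, and $V^*\le\Sigma$.*

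Thus, under (i) and (ii), no choice of weighting measure gives a smaller asymptotic variance for any coordinate. We next show that both conditions on $\Lambda$ are exact. Let $\Phi$ be the standard normal cdf, and consider

$$m_\alpha(x,u)=\theta+\Gamma(h)+h(x)+\Phi^{-1}(u),\qquad\theta\in[-1,1],\quad\int_0^1h(x)dx=0. \tag{4.2}$$

Here $\Gamma$ is a known functional, and $X$ has an unknown density $f_X$ on $[0,1)$ with $1/2\le f_X\le2$.

**THEOREM 4.2.** *Let $\kappa\in(0,1]$, and let $H:(0,1]\to[0,\infty)$ be any non-increasing function. There exist a class $\mathcal H$, compact in the supremum norm with metric entropy at most $H$, and a functional $\Gamma$, equal to zero if $\kappa=1$, with the following properties. Model (4.2) satisfies Assumptions 2.1, 2.2 and 4.1 at every $(\theta,h,f_X)$, with entropy bound $H(\delta)+\log(3/\delta)$. For any sequence of estimators $T_n$, with $Z_n=\sqrt n(T_n-\theta)$:*

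*(a) if $\Lambda$ is unbounded, there is a $(\theta,h,f_X)$ at which $Z_n$ is not tight;*

*(b) if $\Lambda(\delta)\not\to0$, there is a $(\theta,h,f_X)$ at which either $Z_n$ is not tight or $E[\arctan Z_n]$ does not converge.*

The term $\log(3/\delta)$ accounts for the intercept and changes $\Lambda$ by $o(1)$. Part (b) rules out convergence to any limit law. It also rules out the normal approximation of Theorem 4.1(b). In both parts the failure occurs at a fixed distribution that does not vary with $n$.

For example, let $\kappa=1$ and $H(\delta)=\delta^{-2}\{\log(1/\delta)\}^{-q}$ for small $\delta$. If $q>2$, our estimator is asymptotically normal. If $q=2$, it is $\sqrt n$ consistent, but a limit law may be unattainable. If $q<2$, the $\sqrt n$ rate itself may be unattainable. The function $H(\delta)=\{\delta\log(1/\delta)\log\log(1/\delta)\}^{-2}$ satisfies (1.1) although its Dudley integral diverges.

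## 5. EXAMPLE

### 5.1. The model

Let $W=w(X)\in[0,1]^{d_w}$, for instance a subvector of $X$. For a known function $M$, consider

$$m_\alpha(x,u)=M\big(x,u,\theta,h(w,u)\big). \tag{5.1}$$

Let $a(x,u)$ and $b(x,u)$ be the derivatives of $M$ with respect to $h$ and $\theta$ at the truth. Define

$$\Pi\zeta\equiv a\,\frac{E[a\zeta|W,U]}{E[a^2|W,U]},\qquad\tilde b\equiv b-\Pi b.$$

We call a function of $(x,u)$ *locally Lipschitz* if it is Lipschitz in $u$ on each compact subinterval of $(0,1)$, uniformly in $x$. Throughout this section $\kappa=1$.

**ASSUMPTION 5.1.** *(a) $\theta$ ranges over a bounded convex set $\Theta$, and all the functions $h(\cdot,u)$ lie in the Hölder ball of radius $R$ in $C^s([0,1]^{d_w})$, where $s>d_w/2$; (b) on $\Theta\times[-R,R]$, the first and second derivatives of $M$ in $(\theta,h)$ are bounded and $\partial M/\partial h$ is bounded below by a positive constant, uniformly in $(x,u)$; (c) $m_0$, $a$ and $b$ are locally Lipschitz; (d) $\rho(\alpha)\to0$ implies $\theta\to\theta_0$, and $E[\tilde b\tilde b']$ is non-singular.*

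The two halves of (d) are global and local identification. The second excludes the pricing example of KS, where $w=x$ and $\theta$ is identified by a normalization at a single point.

**LEMMA 5.1.** *Under Assumptions 2.1 and 5.1, Assumptions 2.2 and 4.1 hold and $\Lambda(\delta)\to0$. Hence Theorem 4.1(a)–(b) applies.*

For a Hölder ball in $(w,u)$, the entropy condition of KS alone requires $s>3(d_w+1)/2$, before their conditions on the sieve are imposed. We need $s>d_w/2$ in $w$ only. Apart from $h_0$, the members of $\mathcal H$ may even be discontinuous in $u$.

### 5.2. Efficiency

**ASSUMPTION 5.2.** *(a) $m_0$ is differentiable in $u$, and $f\equiv1/\partial_um_0$ is locally Lipschitz; (b) for every $\gamma\in\mathbb R^{d_\theta}$ and every smooth $\pi(w,u)$ vanishing for $u$ near 0 and 1, the path $(\theta_0+t\gamma,h_0+t\pi)$ lies in $\mathcal A$ for small $|t|$ and is differentiable in quadratic mean.*

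**THEOREM 5.1.** *Under Assumptions 2.1, 5.1 and 5.2, all the conclusions of Theorem 4.1(c) hold.*

For instance, take $Y=Z'\theta+h(W,U)$ with $Z$ bounded. Then Assumption 5.1(d) reduces to non-singularity of $E[\mathrm{Var}(Z|W)]$. Nothing is assumed about the smoothness of $E[Z|W]$ or of the law of $W$.

## 6. CONCLUSION

Given a bounded conditional density and a gradient for $\theta$, we have found the weakest entropy conditions that guarantee $\sqrt n$ consistency and asymptotic normality in monotone non-separable models. One estimator attains both thresholds, and it is efficient when the best gradient lies in the tangent space. The results are statistical rather than computational. Although (2.3) is convex, evaluating it requires a search over $\hat{\mathcal A}$, and we make no claim about the cost of that search.

## APPENDIX A: NOTATION AND DEFINITIONS

We write $A\lesssim B$ if $A\le CB$ for a constant $C$ that does not depend on $n$, $\alpha$, $x$ or $u$. The empirical measure of the main sample is $P_N$. As is customary, all functions, suprema and approximate minimizers are taken to be measurable.

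Let $p_t(\cdot|x)$ be the density of $m_{\alpha_t}(x,U)$ with respect to a measure dominating both this law and the true one. The path $\alpha_t$ is differentiable in quadratic mean, with score $\xi(X,U)$, if as $t\downarrow0$,

$$E\int\Big[t^{-1}\big(\sqrt{p_t(y|X)}-\sqrt{p_0(y|X)}\big)-\tfrac12\xi(X,F(y|X))\sqrt{p_0(y|X)}\Big]^2\to0.$$

We use the following consequence of Theorem 6.8 in Massart (2007). Let $\mathcal G$ be a countable class of functions bounded by $L$, with $L^2(P)$ norms at most $\sigma\le1$. Suppose that, for each $\eta\le\sigma$, it is covered by $e^{\bar H(\eta)}$ brackets of $L^2(P)$ width $\eta$ with endpoints bounded by $L$. Then

$$E\sup_{g\in\mathcal G}\sqrt N|(P_N-P)g|\le C_L\Big\{\int_0^\sigma\sqrt{(1+\bar H(\eta))\wedge N}\,d\eta+\frac{1+\bar H(\sigma)}{\sqrt N}\Big\}. \tag{A.1}$$

If $\Lambda$ is bounded, the definition of $\omega_n$ gives, for large $n$ and all $\delta\le n^{-1/8}$,

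$$\omega_n\ge1/\log n,\qquad J(\delta)\lesssim\omega_n,\qquad\ell(\delta)\lesssim\omega_n^2\delta^{-2\kappa}. \tag{A.2}$$

The last bound uses $\log n\lesssim n^{\kappa/4}/\log^2n$.

## APPENDIX B: PROOFS FOR SECTION 2

**Proof of Lemma 2.1:** Under $\alpha$ we have $1\{Y_i\le m_\alpha(X_i,u)\}=1\{U_i\le u\}$. Condition on the regressors. By Hoeffding's inequality, each ratio in (2.2) exceeds one with probability at most $2e^{-2\ell(\delta)}=2n^{-6}e^{-2H(\delta)}$. There are at most $n$ values of $\delta$, at most $n$ values of $u$, and at most $n^2e^{2H(\delta)}$ sets in $\mathcal S_\delta$. A union bound completes the proof. □

## APPENDIX C: PROOFS FOR SECTION 3

**Proof of Theorem 3.1:** If $n_1P(X\in S)\ge16\ell(\delta)$, Chernoff's bound gives $P\{n(S)<n_1P(X\in S)/2\}\le e^{-2\ell(\delta)}$. By a union bound and Lemma 2.1, with probability at least $1-3n^{-2}$ we have $\alpha_0\in\hat{\mathcal A}$ and

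$$n_1P(X\in S)\le2n(S)+16\ell(\delta)\quad\text{for all }\delta\text{ and }S\in\mathcal S_\delta. \tag{C.1}$$

We work on this event. Fix $\alpha\in\hat{\mathcal A}$, $u\in(0,1)$, $t\in[4/n,1]$ and $\delta=2^{-k}\in[1/n,1]$. We claim that

$$P\big\{|g_\alpha(X,u)|>t+4\bar f\delta G(X)\big\}\le\frac{96\,\ell(\delta)}{n_1t^2}. \tag{C.2}$$

Consider the upper tail, which is empty if $u+t\ge1$. Otherwise choose $u',v\in\mathcal U$ with $u\le u'<v\le u+t$ and $v-u'\ge t/2$. Let $q\in\mathcal N(u',\delta)$ approximate $m_\alpha(\cdot,u')$, and let $q'\in\mathcal N(v,\delta)$ approximate $m_0(\cdot,v)$. Put $S=\{q-q'>2\delta G\}$.

On $S$ we have $m_\alpha(x,u')>m_0(x,v)$. Since both $\alpha$ and $\alpha_0$ lie in $\hat{\mathcal A}$,

$$v\,n(S)-\sqrt{\ell(\delta)n(S)}\le\sum_{i\le n_1}1\{X_i\in S,\ Y_i\le m_\alpha(X_i,u')\}\le u'n(S)+\sqrt{\ell(\delta)n(S)}.$$

Hence $n(S)\le16\ell(\delta)/t^2$, and (C.1) gives $P(X\in S)\le48\ell(\delta)/(n_1t^2)$. Off $S$ we have $m_\alpha(x,u)\le m_0(x,v)+4\delta G(x)$, so $g_\alpha(x,u)\le t+4\bar f\delta G(x)$. The lower tail is symmetric, and (C.2) follows.

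We now integrate (C.2), using coarser nets for larger deviations. Let $\epsilon=(\omega_n/n)^{1/(2+2\kappa)}$, so that $4/n\le\epsilon\le n^{-1/4}$ for large $n$. Choose $\beta\in(0,1/2]$ with $(1+\kappa)/(1-\beta)\le p$. For $1\le z\le1/\epsilon$, take $t=\epsilon z$ and $\delta=2^{-k}\in(\epsilon z^\beta/2,\epsilon z^\beta]$. Then $1/n\le\delta\le\sqrt\epsilon\le n^{-1/8}$. By (A.2), (C.2) and $n_1\ge n\omega_n$,

$$P\{|g_\alpha(X,u)|>2\epsilon z\}\le P\{4\bar fG(X)>z^{1-\beta}\}+Cz^{-2-2\kappa\beta}.$$

For $z>1/\epsilon$ the left side is zero. Both terms on the right are integrable against $z^\kappa dz$ on $[1,\infty)$, the first by Assumption 2.2(b). Therefore $E|g_\alpha(X,u)|^{1+\kappa}\lesssim\epsilon^{1+\kappa}=\sqrt{\omega_n/n}$. □

## APPENDIX D: PROOFS FOR SECTION 4

Let $\mathcal B_n$ be the non-random set $\{\alpha\in\mathcal A:\rho(\alpha)\le C_0\sqrt{\omega_n/n}\}$. Since $|g_\alpha|\le1$, we have $E[g_\alpha^2(X,u)]\le\rho(\alpha)\lesssim n^{-1/2}$ on $\mathcal B_n$.

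**LEMMA D.1.** *Let the conditions of Theorem 3.1 hold. Let $\zeta(x,u,v)$ be $L$-Lipschitz in $v\in[0,1]$, with $\zeta(x,u,u)=0$. Then*

$$\sup_{\alpha\in\mathcal B_n}\Big|(P_N-P)\int_0^1\zeta\big(X,u,u+g_\alpha(X,u)\big)du\Big|=O_p(\omega_n/\sqrt n).$$

**Proof:** Fix $u$. The functions $x\mapsto\zeta(x,u,u+g_\alpha(x,u))$ are bounded by $L$. They are covered by the brackets

$$\zeta\big(x,u,F(q(x)|x)\big)\pm L\bar f\delta G(x),\qquad q\in\mathcal N(u,\delta),$$

truncated to $[-L,L]$. The class is separable in the supremum norm weighted by $1/G$, so it may be treated as countable. For a large constant $K$, (A.1) applies with $\sigma=Kn^{-1/4}$ and $\bar H(\eta)=H(\eta/K)$. Split the integral at $K/n$ and $Kn^{-1/2}$. The resulting bound is a constant times

$$n^{-1/4}+J(n^{-1/2})+J(n^{-1/4})+n^{-1/2}H(n^{-1/4}).$$

By (A.2) this is $O(\omega_n)$, uniformly in $u$. Integrating over $u$ proves the lemma. □

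**LEMMA D.2.** *Let the conditions of Theorem 3.1 hold, and let $\psi\in\Psi$. For $c=\theta_{0j}$ and $\varphi_i(y)=\psi_j(X_i,F(y|X_i))$,*

$$n\mathsf B^2=O_p(\omega_n),\qquad\mathsf C=O_p(n^{-1/4}),\qquad\mathsf V=E[\psi_j^2]+o_p(1).$$

**Proof:** By Theorem 3.1 we may suppose that $\alpha_0\in\hat{\mathcal A}\subseteq\mathcal B_n$. Since $\psi$ is centred,

$$\bar\varphi_i(\alpha)=\int_0^1\big[\psi_j(X_i,u+g_\alpha(X_i,u))-\psi_j(X_i,u)\big]du.$$

Lemma D.1 and (4.1) give $\mathsf B=O_p(\omega_n/\sqrt n)+O(\sqrt{\omega_n/n})$, which is the first claim.

Next, $\psi$ is bounded and Lipschitz, so

$$\bar\varphi_i(\alpha)^2+\Big|\int_0^1\big[\varphi_i^2(m_\alpha(X_i,u))-\psi_j^2(X_i,u)\big]du\Big|\lesssim\int_0^1|g_\alpha(X_i,u)|du.$$

By Lemma D.1 with $\zeta=|v-u|$, the sample mean of the right side is $O_p(n^{-1/4})$, uniformly on $\mathcal B_n$. The law of large numbers completes the proof. □

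**Proof of Theorem 4.1:** The weights of Lemma D.2 are feasible for large $n$. Comparing values of (2.3), the chosen weights for coordinate $j$ satisfy

$$\mathsf V+\omega_n^{-1/2}(n\mathsf B^2+\mathsf C)\le E[\psi_j^2]+O_p(\sqrt{\omega_n})+o_p(1)\quad\text{for each }\psi\in\Psi. \tag{D.1}$$

On the event $\alpha_0\in\hat{\mathcal A}$,

$$\Big|\hat\theta_j-\theta_{0j}-\frac1N\sum_i\big(\hat\varphi_{ij}(Y_i)-E[\hat\varphi_{ij}(Y_i)|\mathcal F_n]\big)\Big|\le\mathsf B. \tag{D.2}$$

Given $\mathcal F_n$, the summands are independent and centred, with average variance at most $\mathsf V$.

*Part (a).* By (D.1), $\mathsf V$ and $n\mathsf B^2$ are $O_p(1)$. Apply Chebyshev's inequality to (D.2), conditionally on $\mathcal F_n$.

*Part (b).* Now $\omega_n\to0$ and $N/n\to1$. Since $\psi$ in (D.1) is arbitrary,

$$\sqrt n\,\mathsf B=o_p(1),\qquad\mathsf C=o_p(1),\qquad\mathsf V\le V^*_{jj}+o_p(1). \tag{D.3}$$

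Let $V_n=N^{-1}\sum_i\mathrm{Var}(\hat\varphi_i(Y_i)|\mathcal F_n)$. Each entry of $\hat V$ has conditional variance at most $n^{1/2}/N$. Together with $\mathsf C=o_p(1)$, this gives $\hat V-V_n=o_p(1)$, and hence $\hat V_{jj}\le V^*_{jj}+o_p(1)$.

After division by $\sqrt N$, the centred summands have third absolute moments adding up to $O(n^{3/8}N^{-1/2})=o(1)$. By the Lindeberg–Lyapunov bound, the conditional law of their sum is within $o(1)$ of $N(0,V_n)$ in the bounded Lipschitz distance. With (D.2) and (D.3), this proves the normal approximation. If $1/\hat V_{jj}=O_p(1)$, then $\hat V_{jj}/V_{n,jj}\to1$ in probability. The studentized statement follows because $V_n$ is $\mathcal F_n$-measurable.

*Part (c).* We treat one coordinate and drop the index $j$. For arrays of functions of the observations, write $\langle\varphi,\xi\rangle_n=N^{-1}\sum_iE[\varphi_i\xi_i|\mathcal F_n]$, with seminorm $\|\cdot\|_n$. Take a path with score $\xi$ and any $t_n$ with $\sqrt n\,t_n\to1$.

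The squared Hellinger distance between the laws of the pilot sample under $\alpha_{t_n}$ and $\alpha_0$ is $O(n_1/n)=o(1)$. Lemma 2.1 therefore shows that $\alpha_{t_n}\in\hat{\mathcal A}$ with probability tending to one under $\alpha_0$.

Let $\varphi$ be any feasible $\mathcal F_n$-measurable weights with $\sqrt n\,\mathsf B=o_p(1)$ and $\mathsf V=O_p(1)$. Put $e_i=\sqrt n(\sqrt{p_{t_n}}-\sqrt{p_0})(\cdot|X_i)$. Then

$$\begin{aligned}\sqrt n(\theta_{t_n}-\theta_0)&=\frac{\sqrt n}N\sum_i[\bar\varphi_i(\alpha_{t_n})-\bar\varphi_i(\alpha_0)]+o_p(1)\\&=\frac1N\sum_i\Big[2\int\varphi_ie_i\sqrt{p_0}+\frac1{\sqrt n}\int\varphi_ie_i^2\Big]+o_p(1)=\langle\varphi,\xi\rangle_n+o_p(1).\end{aligned} \tag{D.4}$$

For the last step, Markov's inequality gives $N^{-1}\sum_i\int(e_i-\xi\sqrt{p_0}/2)^2=o_p(1)$. We then use the Cauchy–Schwarz inequality for the first term and $|\varphi_i|\le n^{1/8}$ for the second.

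Apply (D.4) first to the weights of Lemma D.2. It shows that $\theta_t$ has derivative $E[\psi\xi]$ at zero for every $\psi\in\Psi$. By closure, this derivative equals $E[\psi^*\xi]$. Also, $\psi^*$ is orthogonal to all functions of $X$, and so to the scores for the law of $X$. As $\psi^*\in\mathcal T$, it is the efficient influence function.

Now apply (D.4) to $\hat\varphi$. It gives $\langle\hat\varphi,\xi\rangle_n\to E[\psi^*\xi]$ in probability. Since $\|\hat\varphi\|_n=O_p(1)$, this extends to every $\xi\in\mathcal T$ by linearity and approximation. Taking $\xi=\psi^*$ and using (D.3),

$$\|\hat\varphi-\psi^*\|_n^2=\|\hat\varphi\|_n^2-2\langle\hat\varphi,\psi^*\rangle_n+\|\psi^*\|_n^2\le V^*-2V^*+V^*+o_p(1)=o_p(1).$$

By the conditional Chebyshev inequality we may replace $\hat\varphi_i(Y_i)$ by $\psi^*(X_i,U_i)$ in (D.2), at a cost of $o_p(n^{-1/2})$. Adding the $n_1=o(n)$ pilot terms is also negligible. This gives the expansion, and the last display, for each coordinate, gives $\hat V\to V^*$ in probability. An estimator that is asymptotically linear in the efficient influence function is regular and efficient (van der Vaart, 1998, Lemma 25.23). □

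**Proof of Proposition 4.1:** Assumption numbers preceded by KS refer to that paper. Our Assumption 2.1 is contained in KS 2.1 and KS 2.3(c). KS 2.3(e), read with the usual logarithm, implies $\log N_{[\,]}(\delta,\mathcal H,\|\cdot\|_\infty)=o(\delta^{-2/3})$. With KS 2.3(b) and (d), this gives Assumption 2.2 with $p=2$ and $H(\delta)=o(\delta^{-2/3})$. Hence $\Lambda(\delta)\to0$ for $\kappa=1/3$.

Their process is $W_\alpha(t,u)=E[1\{X\le t\}g_\alpha(X,u)]$, and their criterion is $Q(\alpha)=\int W_\alpha^2d\mu$. Thus $Q(\alpha)^{1/2}\lesssim\rho(\alpha)^{3/4}$. Since $Q$ is continuous on a compact set and vanishes only at $\alpha_0$, small $\rho(\alpha)$ places $\alpha$ in the neighbourhood of $\alpha_0$ where their local assumptions apply. There, KS 3.2(a) gives $\|\alpha-\alpha_0\|_w\lesssim\rho(\alpha)^{3/4}$.

Approximate both $\alpha$ and $\alpha_0$ in the $k$th sieve space. By KS 3.2 and (i),

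$$\|\alpha-\alpha_0\|_s\lesssim k^{1/8}\big(\|\alpha-\alpha_0\|_w+k^{-1/2}\big).$$

Optimizing over $k$ yields $\|\alpha-\alpha_0\|_s\lesssim\|\alpha-\alpha_0\|_w^{3/4}$. Hence $\|\alpha-\alpha_0\|_s^2\lesssim\rho(\alpha)^{9/8}\le\rho(\alpha)$. Their Lemma 4.1 and a Taylor expansion under KS 4.1(b)–(d) now give

$$\lambda'(\theta-\theta_0)=\int D_{\alpha_0}[v^\lambda]W_\alpha\,d\mu+O(\|\alpha-\alpha_0\|_s^2)=E[r^\lambda g_\alpha]+O(\rho(\alpha)).$$

The function $r^\lambda$ is bounded by KS 3.1(c) and KS 4.1(d). Let

$$\lambda'\psi(x,v)=-\int_0^1r^\lambda(x,u)(1\{v\le u\}-u)du.$$

This function is centred and has derivative $r^\lambda$ in $v$. By (ii), $E[\lambda'\psi(X,U+g_\alpha)]=E[r^\lambda g_\alpha]+O(E|g_\alpha|^{4/3})$, so $\psi\in\Psi$. Finally, $E[(\lambda'\psi)^2]$ equals the variance $\lambda'\Sigma\lambda$ in their equation (D.24). Therefore $V^*\le\Sigma$. □

**Proof of Theorem 4.2:** We perturb the design and the regression function together, as in Robins et al. (2009), but at many scales at once. At each scale the perturbation is hidden in a large finite family, as in the soft covering argument of Wyner (1975). Failure at a fixed distribution was first shown for other functionals by Ritov and Bickel (1990). We obtain it by a category argument in the spirit of Le Cam and Schwartz (1960).

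*Step 1: the model.* Let $H_0=0$. For $k\ge1$ set

$$a_k=2^{-k},\qquad H_k=H(2^{1-k}),\qquad D_k=H_k-H_{k-1},\qquad L_k=\lfloor e^{D_k}\rfloor-1.$$

Arrange the Rademacher functions on $[0,1)$ in consecutive blocks $r_{k,1},\dots,r_{k,L_k}$, and put $r_{k,0}=0$. Define

$$\mathcal H=\Big\{\sum_{k\ge1}a_kr_{k,j_k}:0\le j_k\le L_k\Big\}.$$

This class is a continuous one-to-one image of a product of finite sets, so it is compact. For $2^{-k}\le\delta\le2^{1-k}$, truncation after $k$ terms gives a $\delta$-net of size at most $e^{H_k}\le e^{H(\delta)}$. We take either $\Gamma=0$ or $\Gamma(h)=\sum_ka_k^{1+\kappa}1\{j_k\ne0\}$, as specified in Step 3. Both are continuous with values in $[0,1]$. Assumptions 2.1 and 2.2 then hold with $G=2$ and the stated entropy bound.

To check Assumption 4.1, let $\zeta(x)=m_\alpha(x,u)-m_0(x,u)$, which is bounded. Taking $u=1/2$ shows that $\rho(\alpha)\gtrsim\int|\zeta|^{1+\kappa}$. For $\psi(x,u)=2\sqrt\pi(u-1/2)/f_X(x)$,

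$$E[\psi(X,U+g_\alpha)]=2\sqrt\pi\int\big[\Phi(\zeta/\sqrt2)-\tfrac12\big]dx=\theta-\theta_0+\Gamma(h)-\Gamma(h_0)+O\Big(\int\zeta^2\Big).$$

Suppose the indices of $h$ and $h_0$ first differ in block $k$. Then $|\int\zeta r|=a_k$ for some Rademacher function $r$. Hence $|\Gamma(h)-\Gamma(h_0)|\lesssim a_k^{1+\kappa}\lesssim\rho(\alpha)$, and $\psi$ is a gradient.

*Step 2: indistinguishable alternatives.* Let $\mathcal P$ be the set of all $(\theta,h,f_X)$, with the supremum norm for $h$ and the $L^1$ norm for $f_X$. It is a complete metric space. Call $P_0=(\theta_0,h_0,f_0)$ *simple* if $|\theta_0|<1$, $h_0$ is a finite sum, and $f_0$ is a dyadic step function with values in $(1/2,2)$. Simple points are dense.

Suppose that, along a sequence $n\to\infty$, we have finite sets $I$ with $\min I\to\infty$ and numbers $b_k\ge0$, $k\in I$, such that

$$\begin{gathered}\sum_Ib_k\to0,\qquad n\max_Ia_k^4\to0,\qquad\sum_Ie^{-D_k/2}\to0,\\ n(2a_k^2+b_k^2)\le D_k/2\ \ (k\in I),\qquad\gamma_0\equiv\sum_Ia_kb_k\le\min_Ia_k.\end{gathered} \tag{D.5}$$

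Fix a simple point. For $j\in\prod_I\{1,\dots,L_k\}$, define

$$v_j=\sum_Ia_kr_{k,j_k},\qquad e_j=\sum_Ib_kr_{k,j_k},\qquad P_j=\big(\theta_0-\gamma,\ h_0+v_j,\ f_0(1+e_j)\big).$$

Here $\gamma=\gamma_0+\Gamma(v_j)$, which does not depend on $j$. For large $n$, the blocks in $I$ do not appear in $h_0$, and their members are independent fair signs under $f_0$. So $P_j\in\mathcal P$, and $P_j\to P_0$ uniformly in $j$. We claim that the average of the product laws $P_j^n$ approaches $P_0^n$ in total variation.

The regression function changes by $\mu_j=v_j-\gamma_0$, and $|\mu_j|\le3\max_Ia_k$. The likelihood ratios $l_j$ of one observation satisfy

$$E_0[l_jl_{j'}]=E_0\big[(1+e_j)(1+e_{j'})e^{\mu_j\mu_{j'}}\big]=E_0\big[(1+e_j)(1+e_{j'})(1+\mu_j\mu_{j'})\big]+o(1/n),$$

uniformly in $j,j'$. By the choice of $\gamma_0$, the constant term cancels in

$$(1+e_j)\mu_j=\sum_k(a_k-\gamma_0b_k)r_{k,j_k}+\sum_{k<l}(a_kb_l+a_lb_k)r_{k,j_k}r_{l,j_l}.$$

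Let $S=\{k:j_k=j'_k\}$. Distinct products of Rademacher functions are orthonormal. Hence, for large $n$,

$$\begin{aligned}E_0[l_jl_{j'}]&=1+\sum_Sb_k^2+\sum_S(a_k-\gamma_0b_k)^2+\sum_{k<l\text{ in }S}(a_kb_l+a_lb_k)^2+o(1/n)\\&\le1+\sum_S(2a_k^2+b_k^2)+o(1/n).\end{aligned}$$

Raise this to the power $n$ and average over independent uniform $j,j'$. By (D.5), the second moment of the averaged likelihood ratio is at most

$$e^{o(1)}\prod_I\big(1+e^{D_k/2}/L_k\big)\to1.$$

This proves the claim.

*Step 3: choice of scales.* We show that (D.5) can be met with $\sqrt n\,\gamma\to\Delta$. This holds for some $\Delta>0$ if $\Lambda(\delta)\not\to0$, and for every $\Delta>0$ if $\Lambda$ is unbounded. If $\Lambda$ is unbounded, select one of its two terms that is unbounded. Otherwise select one that does not tend to zero. When $\kappa=1$ we select $J$, as we may because $\Lambda\le3J$ near zero.

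Suppose first that $J$ is selected, and take $\Gamma=0$. Let $\eta_k=a_k\sqrt{D_k}$ and $S_K=\sum_{k=2K}^{3K}\eta_k$. We have

$$\int_{2^{-k}}^{2^{1-k}}\sqrt H\le2^{-k}\sqrt{H_{k+1}}\le\sum_{l\le k+1}2^{l-k}\eta_l.$$

So, for $2^{-m-1}<\delta\le2^{-m}$,

$$J(\delta)\le4\sum_{m/2\le l\le2m+3}\eta_l+2^{-m/2}\sum_{l<m/2}\eta_l.$$

The range of the first sum is covered by a bounded number of windows $[2K,3K]$, each with $K\to\infty$. If $S_K$ is bounded, so is $\eta_l$, and the second term tends to zero. Thus $\limsup_{\delta\to0}J(\delta)\lesssim\limsup_KS_K$. For the values of $\Delta$ claimed, we therefore have $S_K\ge5\Delta$ for infinitely many $K$. For those $K$ set

$$n=2^{7K},\quad I=\{k\in[2K,3K]:\eta_k\ge2^{-K/4}\},\quad T=\sum_I\eta_k,\quad b_k=\frac\Delta T\sqrt{D_k/n}.$$

For large $K$ we have $T\ge4\Delta$. For $k\in I$ we have $D_k\ge2^{7K/2}$, $na_k^2\le2^{3K}$, $na_k^4\le2^{-K}$ and $nb_k^2\le D_k/16$. Also $\sum_Ib_k\le\Delta2^{-K/2}$ and $\gamma=\gamma_0=\Delta/\sqrt n\le2^{-3K}$. So (D.5) holds.

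Suppose next that $\kappa<1$ and the first term of $\Lambda$ is selected. Take the non-zero $\Gamma$. From $\sqrt{H_k}\le\sum_{l\le k}\sqrt{D_l}$ and a geometric sum,

$$\limsup_{\delta\to0}\delta^\kappa\sqrt{H(\delta)}\lesssim\limsup_ka_k^\kappa\sqrt{D_k}.$$

For the values of $\Delta$ claimed, we thus have $a_k^\kappa\sqrt{D_k}\ge3\Delta$ for infinitely many $k$. For those $k$, set $I=\{k\}$, $b_k=0$ and $n=\lfloor\Delta^2a_k^{-2-2\kappa}\rfloor$. Then $na_k^2\le D_k/9$, $na_k^4\to0$ and $D_k\to\infty$, so (D.5) holds. Finally, $\gamma=a_k^{1+\kappa}$ satisfies $\sqrt n\,\gamma\to\Delta$.

*Step 4: a fixed bad point.* Let $\phi$ be bounded and Lipschitz. For each $n$, the map $P\mapsto E_P[\phi(Z_n)]$ is continuous on $\mathcal P$. By Steps 2 and 3, at every simple point and along the chosen sample sizes,

$$\operatorname{ave}_jE_{P_j}[\phi(Z_n)]=E_{P_0}[\phi(Z_n+\Delta)]+o(1). \tag{D.6}$$

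For (a), suppose that $Z_n$ is tight at every $P$. Let $\phi_K(z)=\min\{1,|z|/K\}$. The closed sets $\{P:E_P[\phi_K(Z_n)]\le1/4\text{ for all }n\}$, $K\in\mathbb N$, cover $\mathcal P$. By Baire's theorem, one of them has a simple point in its interior. Apply (D.6) there with $\Delta=K$. We obtain

$$1\le E_{P_0}[\phi_K(Z_n)+\phi_K(Z_n+K)]\le\tfrac12+o(1),$$

a contradiction.

For (b), suppose that at every $P$ the sequence $Z_n$ is tight and $E_P[\arctan Z_n]$ converges. Tightness gives $\liminf_nE_P[\arctan(Z_n+\Delta)-\arctan Z_n]>0$. So $\mathcal P$ is covered by the closed sets

$$\{P:E_P[\arctan Z_n]\le q\text{ and }E_P[\arctan(Z_n+\Delta)]\ge q'\text{ for all }n\ge K\},$$

indexed by rationals $q<q'$ and $K\in\mathbb N$. One of them has a simple point in its interior. There (D.6) gives $q\ge q'+o(1)$, again a contradiction. □

## APPENDIX E: DETAILS OF THE EXAMPLE

**Proof of Lemma 5.1:** The Hölder ball has entropy $O(\delta^{-d_w/s})$ in the supremum norm (van der Vaart and Wellner, 1996, Theorem 2.7.1). Since $M$ is Lipschitz in $(\theta,h)$, Assumption 2.2 holds with $G=1$ and $H(\delta)=C\delta^{-d_w/s}$. As $d_w/s<2$, we have $\Lambda(\delta)\to0$.

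It remains to construct a gradient. For $u$ in any fixed compact subinterval of $(0,1)$,

$$|m_\alpha-m_0|\lesssim|g_\alpha|,\qquad|h-h_0|\lesssim|g_\alpha|+\|\theta-\theta_0\|. \tag{E.1}$$

Indeed, if $|g_\alpha|$ is below a small constant, then $m_\alpha(x,u)=m_0(x,u+g_\alpha)$, and $m_0$ is locally Lipschitz. Otherwise we use that $m_\alpha-m_0$ is bounded. The second inequality follows from the first and Assumption 5.1(b).

Let $\mathcal R$ be the linear space of bounded, locally Lipschitz functions $r(x,u)$ that vanish for $u$ outside a compact subinterval of $(0,1)$ and satisfy $E[ra|W,U]=0$. It contains $\zeta-\Pi\zeta$ whenever $\zeta$ has the first three of these properties. For $r\in\mathcal R$, let $\psi_r(x,u)$ be $\int_0^ur(x,v)\partial_um_0(x,v)dv$ minus its mean over $u$. Then $\psi_r$ is centred and Lipschitz. By a change of variables, $y\mapsto\psi_r(x,F(y|x))$ has the Lipschitz derivative $r(x,F(y|x))$. We claim that

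$$|\psi_r(x,u+g_\alpha)-\psi_r(x,u)-r(x,u)(m_\alpha-m_0)|\lesssim g_\alpha^2.$$

Take a compact interval in $(0,1)$ whose interior contains the $u$-support of $r$. For $u$ in this interval, the claim follows from Taylor's theorem and (E.1). For $u$ outside it, the left side is bounded, and it vanishes unless $|g_\alpha|$ exceeds a positive constant.

Now expand $M$ to second order. Using (E.1) and $E[ra(h-h_0)]=0$, we obtain

$$E[\psi_r(X,U+g_\alpha)]=E[rb'](\theta-\theta_0)+O\big(\rho(\alpha)+\|\theta-\theta_0\|^2\big). \tag{E.2}$$

Choose a Lipschitz cut-off $\chi(u)$, compactly supported in $(0,1)$, such that $A=E[\chi\tilde b\tilde b']=E[\chi\tilde bb']$ is non-singular. The coordinates of $r_0=A^{-1}\chi\tilde b$ belong to $\mathcal R$, and $E[r_0b']$ is the identity. The left side of (E.2) is $O(\rho(\alpha)^{1/2})$. Hence

$$\|\theta-\theta_0\|\lesssim\rho(\alpha)^{1/2}+\|\theta-\theta_0\|^2.$$

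By Assumption 5.1(d), $\|\theta-\theta_0\|^2\lesssim\rho(\alpha)$ when $\rho(\alpha)$ is small. The remainder in (E.2) is then $O(\rho(\alpha))$ for every $r\in\mathcal R$, and $\psi_{r_0}\in\Psi$.

If $M$ is linear in $(\theta,h)$, the term $\|\theta-\theta_0\|^2$ is absent from (E.2). In that case the first half of Assumption 5.1(d) follows from the second. □

**Proof of Theorem 5.1:** By Lemma 5.1, it suffices to show that each coordinate $\psi^*_j$ lies in $\mathcal T$. Differentiability in quadratic mean implies differentiability in total variation. We may therefore differentiate the identity $P_{\alpha_t}(Y\le m_{\alpha_t}(x,u)\mid X=x)=u$ along the paths of Assumption 5.2. Their scores satisfy

$$-\int_0^u\xi_{\gamma,\pi}(x,v)dv=f(x,u)\{b(x,u)'\gamma+a(x,u)\pi(w,u)\}. \tag{E.3}$$

Let $\Xi(x,u)=-\int_0^u\psi^*_j(x,v)dv$, which vanishes at $u=0$ and $u=1$. Integration by parts gives $E[\psi^*_j\psi_r]=E[r\Xi/f]$ for $r\in\mathcal R$. If $E[rb]=0$, then by (E.2) adding $\psi_r$ to a coordinate of a gradient gives another gradient. Minimality of $\psi^*$ then forces $E[r\Xi/f]=0$.

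A linear functional that vanishes on the common kernel of finitely many others is a linear combination of them. So there is a $\gamma$ such that $E[r(\Xi/f-b'\gamma)]=0$ for all $r\in\mathcal R$. Take $r=\zeta-\Pi\zeta$. The operator $\Pi$ is an orthogonal projection, and the admissible $\zeta$ are dense in $L^2$ over each compact interval of $u$. It follows that $\Xi/f-b'\gamma=a\pi^*(w,u)$ almost everywhere, for some function $\pi^*$.

Put $\Xi_1=fa\pi^*$. By (E.3), $\Xi_1(x,u)=-\int_0^u(\psi^*_j-\xi_{\gamma,0})dv$. Thus $\Xi_1$ vanishes at both endpoints and has a square integrable $u$-derivative. Let $\chi_\eta$ be a cut-off with values in $[0,1]$ that equals one on $[2\eta,1-2\eta]$, vanishes outside $[\eta,1-\eta]$, and has $|\chi_\eta'|\lesssim1/\eta$. We have $\Xi_1^2(x,u)\le u\int_0^u(\partial_u\Xi_1)^2$, and likewise near $u=1$. Therefore $\partial_u(\chi_\eta\Xi_1)\to\partial_u\Xi_1$ in $L^2$ as $\eta\to0$.

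On compact intervals of $u$, the function $fa$ is Lipschitz, bounded and bounded away from zero. So $\chi_\eta\pi^*$ and its $u$-derivative are square integrable. They can be approximated in $L^2$ by a smooth $\pi(w,u)$ and its $u$-derivative, with $\pi$ supported in $\eta/2\le u\le1-\eta/2$. By (E.3), the scores $\xi_{0,\pi}=-\partial_u(fa\pi)$ then approximate $-\partial_u(\chi_\eta\Xi_1)$. Letting $\eta\to0$ gives $\psi^*_j-\xi_{\gamma,0}\in\mathcal T$, and so $\psi^*_j\in\mathcal T$. □
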